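# No Farther from Any Model than the Demonstrator: Reward Learning from Demonstrations without Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2024) asked whether learning a reward from demonstrations improves on supervised fine-tuning (SFT). We study this question when the demonstrator lies outside the model class. Our algorithm uses only the implicit rewards of a finite class $\Pi$, and it compares each of $n$ demonstrations with one self-generated response.

For an arbitrary demonstrator, the following holds with high probability for all $\pi\in\Pi$ at once: the learned policy is within squared Hellinger distance $\tilde O(\log|\Pi|/n)$ of the demonstrator passed through a channel that preserves $\pi$. Up to this error, the policy is no farther than the demonstrator from any model, in any $f$-divergence. It therefore inherits the tail bounds of every model that fits the data, on tasks it is never told about. For example, if one model has per-token KL error $\kappa$ and recovers from its own mistakes on a task, the per-token approximation error on that task is $O(\sqrt\kappa)$ at every response length.

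We prove that this is impossible for methods that return a member of $\Pi$, and for black-box methods that never look ahead. The guarantee is statistical. The algorithm enumerates $\Pi$ and needs either an exact policy step or, if the reference model covers the demonstrator within a factor $C$, $O(Cn^2)$ generations per prompt. For black-box methods, linear dependence on $C$ is necessary.

## 1 Introduction

A language model is usually aligned with demonstrations by maximizing their likelihood. Li et al. (2024) proposed to learn a reward and a policy together, so that every update contrasts a demonstration with a self-generated response. They argued that this should reduce distribution shift and tolerate low-quality data. Their theory gives convergence to a stationary point, and they left open what can be said about the resulting policy.

When the demonstrator belongs to a finite model class, SFT already attains the optimal worst-case rate (Foster et al., 2024). The main room for improvement is therefore under misspecification. Existing results for general classes compete with the best model in Hellinger distance (Rohatgi et al., 2025). For long responses this can say very little, because a small error per token can put every model at nearly maximal distance from the demonstrator.

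Imperfect models still carry useful information. One may almost never fall into repetition, while another almost never writes unsafe code. The demonstrations do not reveal which model is reliable on which task, since the failures occur on responses that the demonstrator never produces. This leads to the following question.

> Can one policy, learned from demonstrations alone, inherit the reliability of every model that fits them?

**Contribution of this work.** We show that reward learning can do this.

- **A guarantee against every model at once.** For a finite class and any demonstrator, our algorithm with an exact policy step outputs a policy that is no easier to distinguish from any model than the demonstrator is, up to squared Hellinger error $\tilde O(\log|\Pi|/n)$ (Theorem 3.1). It needs no task reward and no expert queries. Given the prompt distribution, the result extends to infinite classes of finite pseudo-dimension with probabilities bounded below (Theorem 3.2).
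- **Distribution shift and low-quality data.** On any task where some model with per-token KL error $\kappa$ recovers from its mistakes, the per-token approximation error is $O(\sqrt\kappa)$. Corrupting an $\alpha$ fraction of the data distribution adds $O(\alpha)$ (Corollary 3.1).
- **Self-generation is necessary.** On a family with two models and responses of length $H$, every method that returns a model from the class has constant per-token error already at $\kappa=(\log2)/H$. So does every black-box method without lookahead, while our error tends to zero. In this family the number of generations needed per prompt is linear in the coverage coefficient, up to factors polynomial in $n$ (Theorems 4.1 and 5.1).

The idea of being as close to every hypothesis as the target comes from hypothesis selection in total variation (Bousquet et al., 2019). Section 4 describes what we take from that literature.

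**Notations.** Prompts $x$ follow a distribution $\rho$ on a finite set $\mathcal X$. Responses $y\in\mathcal Y$ are strings of $H$ tokens from a finite vocabulary. We identify a policy $q(y|x)$ with the distribution $\rho(x)q(y|x)$ on $\mathcal Z=\mathcal X\times\mathcal Y$, and write $q[c]$ for the mean of a function $c$. A *test* is a function $c:\mathcal Z\to[0,1]$. We write $\mathrm{TV}$ for total variation and $\mathrm{Hel}^2(q,q')=\sum_z(\sqrt{q(z)}-\sqrt{q'(z)})^2$.

## 2 Preliminaries

We observe $n\ge2$ independent demonstrations $(x_t,y_t)$ from an arbitrary policy $\pi^{\rm E}$. The class $\Pi$ is finite unless stated otherwise. Let $p_{\min}$ be the smallest positive value of $\pi(y|x)$ in the class; zero probabilities are allowed. The notation $\tilde O$ hides logarithms of $n$, of the inverse failure probability, and of $\log(e/p_{\min})$. The last quantity is $O(H)$ at fixed numerical precision.

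**SFT.** SFT returns the model in $\Pi$ of largest empirical likelihood.

**Reward learning.** Li et al. (2024) solve
$$
\max_\theta\ \pi^{\rm E}[\log\pi_\theta],\qquad \pi_\theta(y|x)\propto\pi_{\rm ref}(y|x)\,e^{r(x,y;\theta)/\beta}. \tag{1}
$$
Their algorithm RFT moves $\theta$ along $\nabla r(x,y;\theta)-\nabla r(x,\tilde y;\theta)$, where $y$ is a demonstration and $\tilde y$ is self-generated. Their algorithm IRFT, like SPIN (Chen et al., 2024), uses a log-likelihood ratio as an *implicit reward* and trains the model directly.

**Comparing a policy with a model.** For $s\ge0$ define
$$
B_\pi(s)=\max\{\pi^{\rm E}[c]:\ c\text{ a test},\ \pi[c]\le s\}. \tag{2}
$$
This is the ROC curve for distinguishing the demonstrator from $\pi$. It is concave and nondecreasing. If $\pi$ commits some error with probability $s$, then the demonstrator commits it with probability at most $B_\pi(s)$.

A *channel* $\mathsf K$ is a Markov kernel on $\mathcal Z$, and it *preserves* $\pi$ if $\mathsf K\pi=\pi$. For such a channel, data processing gives
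$$
D_f(\mathsf K\pi^{\rm E}\,\|\,\pi)\le D_f(\pi^{\rm E}\,\|\,\pi)\quad\text{for every $f$-divergence.} \tag{3}
$$
This is the comparison of experiments of Blackwell (1953).

**Discussion.** With fresh samples, the self-generated term in the gradient of Li et al. (2024, Lemma 3.2) has mean $\pi_\theta[\nabla\log\pi_\theta]=0$. Over a fixed class, the expected update is thus that of SFT. The benefit we establish comes from a different source: rewards let us combine models into a policy outside the class.

## 3 Reward Learning and Policy Fine-Tuning without Realizability

### 3.1 Combining Implicit Rewards by Inverse RL

**Example 1.** Take one prompt and three responses.

| | $y_1$ | $y_2$ | $y_3$ |
|---|---|---|---|
| $\pi^{\rm E}$ | 0 | 0 | 1 |
| $\pi_1$ | 1/2 | 0 | 1/2 |
| $\pi_2$ | 0 | 1/2 | 1/2 |

The models have equal likelihood, and each avoids one of the two mistakes. Every mixture of them errs half the time. Averaging their implicit rewards gives the policy proportional to $\sqrt{\pi_1\pi_2}$, which never errs. ∎

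Objective (1) has this effect in general if the reward class is the convex hull of the implicit rewards. For a probability vector $w$ on $\Pi$, take $r=\beta\sum_\pi w_\pi\log(\pi/\pi_{\rm ref})$. The induced policy is $\pi_w\propto\prod_\pi\pi^{w_\pi}$. All proofs are in Appendix B.

**Lemma 3.1.** *Suppose that $\pi_{\rm ref}$ has full support and that every model gives every token probability at least $e^{-\ell}$. Run RFT on this reward class for $n$ steps from uniform weights, with fresh samples and exponentiated-gradient steps of size $\sqrt{2\log|\Pi|/n}/(\ell H)$. The average policy $\bar\pi$ satisfies, for every $\pi\in\Pi$,*
$$
\mathbb E\big[D_{\rm KL}(\bar\pi\|\pi)+D_{\rm KL}(\pi^{\rm E}\|\bar\pi)\big]\le D_{\rm KL}(\pi^{\rm E}\|\pi)+\ell H\sqrt{2\log|\Pi|/n}.
$$

This is a finite-sample form of the Pythagorean inequality for log-convex families (Csiszár and Matúš, 2003). Its first term is measured on the learner's own generations, which is where distribution shift occurs. However, the error grows linearly with $H$, and the lemma needs bounded log-probabilities and concerns only one divergence. We now remove these restrictions.

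### 3.2 Consensus Fine-Tuning via Self-Generation

Fix a policy $q$, a model $\pi$ and a threshold $\gamma>0$. Let $a=\mathbf 1\{q>\gamma\pi\}$, which penalizes responses whose implicit reward $\log(\pi/q)$ is below $-\log\gamma$. Every test $c$ satisfies
$$
q[c]-\gamma\pi[c]\ \le\ q[a]-\gamma\pi[a]\ =\ \big(\pi^{\rm E}[a]-\gamma\pi[a]\big)+\big(q[a]-\pi^{\rm E}[a]\big). \tag{4}
$$
The last term contrasts self-generated responses with demonstrations. If it is small, then at this threshold no test separates $q$ from $\pi$ much better than $a$ separates $\pi^{\rm E}$ from $\pi$. One observable contrast therefore controls all tests. The algorithm drives these contrasts down for all models and thresholds together.

We use the thresholds and step sizes
$$
\gamma_k=\tfrac1n\big(1+\tfrac1n\big)^k,\quad 0\le k\le\bar k:=\lceil2n\log(2n/p_{\min})\rceil,\qquad \eta\in\{2^{-i}:2\le i\le2+\lceil\log_2n\rceil\}.
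$$
Note that $\gamma_{\bar k}\ge2/p_{\min}$. An index $j$ denotes a pair $(\pi_j,\gamma_j)$ of a model and a threshold, and $J$ is the number of pairs $(j,\eta)$.

Given weights $w_j>0$, the *policy step* at a prompt $x$ finds a saddle point of the bilinear problem
$$
\min_{q(\cdot|x)}\ \max_{a_j(x,\cdot)\in[0,1]^{\mathcal Y}}\ \sum_jw_j\sum_ya_j(x,y)\big(q(y|x)-\gamma_j\pi_j(y|x)\big). \tag{5}
$$
A saddle point exists by the minimax theorem, and it has two properties.

- **(S1)** The penalty $a_j$ equals 1 where $q>\gamma_j\pi_j$, and equals 0 where $q<\gamma_j\pi_j$.
- **(S2)** The policy $q(\cdot|x)$ is supported on maximizers of the learned reward $-\sum_jw_ja_j(x,\cdot)$.

It follows that $q(y|x)$ is a weighted quantile of the numbers $\gamma_j\pi_j(y|x)$, at a level that does not depend on $y$.

**Algorithm 1: Consensus Reward-learning Fine-Tune (CRFT)**

Initialize $W_{j,\eta}=1$ for all $(j,\eta)$. For $t=1,\dots,n$:

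1. **Policy alignment.** Set $w_j=\sum_\eta\eta W_{j,\eta}$, and let $(q_t,(a_j)_j)$ solve (5).
2. **Data sample.** Take the demonstration $(x_t,y_t)$ and generate $\tilde y_t\sim q_t(\cdot|x_t)$.
3. **Contrast.** Set $A_j=a_j(x_t,y_t)$ and $\tilde A_j=a_j(x_t,\tilde y_t)$.
4. **Reward alignment.** Multiply each $W_{j,\eta}$ by $1+\eta(\tilde A_j-A_j)$.

Output $\hat\pi=\frac1n\sum_tq_t$.

### 3.3 Convergence Theory

For $\delta\in(0,1)$, put
$$
\varepsilon=\frac2n\log\frac{2J}\delta=O\!\left(\frac{\log|\Pi|+\log(n/\delta)+\log\log(e/p_{\min})}n\right),\qquad\Delta=88\,\varepsilon\log(en).
$$

**Theorem 3.1.** *For every finite class $\Pi$ and every demonstrator, with probability at least $1-\delta$, the output of Algorithm 1 satisfies both statements below for all $\pi\in\Pi$.*

*(i) For every test $c$, with $b=B_\pi(\pi[c])$,*
$$
\hat\pi[c]\le b+10\sqrt{\varepsilon\min\{b,1-b\}}+17\varepsilon. \tag{6}
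$$

*(ii) There is a channel $\mathsf K_\pi$ such that*
$$
\mathsf K_\pi\pi=\pi\qquad\text{and}\qquad\mathrm{Hel}^2\big(\hat\pi,\ \mathsf K_\pi\pi^{\rm E}\big)\le\Delta.
$$

If $\pi^{\rm E}\in\Pi$, the choice $\pi=\pi^{\rm E}$ gives $\mathrm{Hel}^2(\hat\pi,\pi^{\rm E})\le\Delta$. This is the classical rate of maximum likelihood up to logarithms, and the theorem extends it to every demonstrator.

The leading term $b$ in (6) cannot be lowered in general. When $\pi^{\rm E}\in\Pi$, any consistent method has $\hat\pi[c]\to\pi^{\rm E}[c]$, and this limit equals $b$ for the tests that attain (2).

Call $\pi$ *$u$-recoverable* for a task reward $r:\mathcal Z\to[0,H]$ if the following holds. After any prompt and any prefix that $\pi$ can generate, the values $\mathbb E_\pi[r\mid x,y_{\le h}]$, over the possible next tokens $y_h$, lie in an interval of length $u$. This is analogous to the condition of Ross et al. (2011), but we impose it on a single model. The demonstrator and the other models are unrestricted.

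**Corollary 3.1.** *On the event of Theorem 3.1, the following hold for every $\pi\in\Pi$ and every "clean" policy $\pi^\star$ with $\mathrm{TV}(\pi^{\rm E},\pi^\star)\le\alpha$.*

*(a) Errors do not compound. If $D_{\rm KL}(\pi^\star\|\pi)\le\kappa H$, then every reward $r$ for which $\pi$ is $u$-recoverable satisfies*
$$
\frac{|\hat\pi[r]-\pi^\star[r]|}H\le u\sqrt{2\kappa}+2u\sqrt{(\kappa+1/H)\Delta}+2\Delta+3\alpha.
$$

*(b) Rare failures stay rare. If $\pi^\star\le C\pi$, then every event $S$ satisfies $\hat\pi(S)\le2C\pi(S)+2\alpha+42\varepsilon$.*

*(c) For both $d=\mathrm{Hel}$ and $d=\mathrm{TV}$, we have $d(\hat\pi,\pi^{\rm E})\le2\,d(\pi,\pi^{\rm E})+\sqrt\Delta$.*

The algorithm knows none of $r,S,u,\kappa,C,\alpha$. Different tasks may be served by different models, and the same $\hat\pi$ works for all of them.

For infinite classes, a cover in Hellinger distance does not suffice, since nearby models can have very different rare events. We instead cover the class on the demonstrations and keep the policy away from the places where that cover fails.

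**Theorem 3.2.** *Let $\Pi$ be any class whose functions $(x,y)\mapsto\pi(y|x)$ are at least $p_{\min}>0$ and have pseudo-dimension at most $d\ge1$. Suppose that $\rho$ is known. With $2n$ demonstrations, a variant of Algorithm 1 satisfies Theorem 3.1 and Corollary 3.1 with*
$$
\varepsilon=O\!\left(\frac{d\log\big(n\log(e/p_{\min})\big)+\log(1/\delta)}n\right).
$$

## 4 Discussions

**Implementation with finitely many generations.** Problem (5) ranges over all responses, but it can be restricted to a sampled list. Draw $\mathbf y=(y^1,\dots,y^M)$ independently from $\pi_{\rm ref}(\cdot|x)$. Solve (5) over the indices $i\le M$ by a fixed rule, replacing $\pi_j$ with
$$
\pi_j^{\mathbf y}(i)=\frac{\pi_j(y^i|x)}{M\,\pi_{\rm ref}(y^i|x)}.
$$
Call the solution $(q^{\mathbf y},a_j^{\mathbf y})$. The policy $q_t$ draws $I\sim q^{\mathbf y}$ and returns $y^I$, and we set $\tilde A_j=a_j^{\mathbf y}(I)$.

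To score the demonstration, draw a second list and overwrite a uniformly random position $I'$ with $y_t$. For the resulting list $\mathbf y'$, set $A_j=a_j^{\mathbf y'}(I')$.

**Theorem 4.1.** *Let $\Pi$ be finite and suppose that $\pi^{\rm E}\le C\pi_{\rm ref}$. Replace $p_{\min}$ by $p_{\min}/M$ in the threshold grid. Then the list version of Algorithm 1 satisfies Theorem 3.1 and Corollary 3.1 with*
$$
\varepsilon=\frac2n\log\frac{2J}\delta+\frac18\sqrt{C/M}.
$$

Thus $M=\lceil Cn^2\rceil$ suffices, using only sampling and likelihood evaluation.

**Discussion on the computational costs.** Each step of the list version solves two linear programs of size polynomial in $M$ and $J$. This is polynomial in the size of an explicit ensemble, but exponential in the number of parameters of a general network. The coefficient $C$ can also be exponential in $\kappa H$. Section 5 shows that black-box methods must pay this second cost.

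**Multi-turn tasks.** Theorem 3.1 also holds for trajectories in a known finite stochastic environment. One solves (5) over the convex set of achievable trajectory distributions (Appendix B.4).

**Comparison to hypothesis selection.** With one prompt and the single threshold $\gamma=1$, the goal becomes $\mathrm{TV}(\hat\pi,\pi)\le\mathrm{TV}(\pi^{\rm E},\pi)+o(1)$ for all $\pi$. This is the approach of Bousquet et al. (2019, 2021). Multiplicative-weights methods for hypothesis selection were recently given by Zou (2026), who uses weighted medians, and by Kale et al. (2026) and Aamand et al. (2026). In that special case our update follows the same principle, and we claim no novelty for the factor 2 in total variation.

Total variation is uninformative when all models are nearly singular to the demonstrator. Our additions are control of the whole ROC curve at a fast rate, the channel form in Theorem 3.1(ii), the list and infinite-class versions, and the consequences for fine-tuning.

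## 5 Separation from SFT

A *black-box learner* accesses the models only through their next-token distributions. It receives a test prompt $x\sim\rho$ and returns a response.

The learner has *lookahead $M$* if the following holds whenever $x$ is not a demonstration prompt: every prefix it has ever queried with $x$ lies on the returned response or on one of at most $M$ other responses. Teacher-forced training followed by token-by-token decoding has lookahead 0, whatever loss or ensembling rule it uses. The list version of CRFT has lookahead at most $M$.

**Theorem 5.1.** *Let $H$ be even, let $p\in(0,1)$ be a multiple of $2^{-H/2}$, and let $\rho$ be uniform on $\mathcal X$. There is a family of instances with $\Pi=\{\pi_0,\pi_1\}$, $\pi_{\rm ref}=\pi_0$ and rewards $r_0,r_1$ such that, for $i=0,1$,*
$$
\pi^{\rm E}\le\pi_i/p,\qquad D_{\rm KL}(\pi^{\rm E}\|\pi_i)=\log(1/p),\qquad\pi_i\text{ is $0$-recoverable for }r_i,
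$$
*and the following hold.*

*(a) On every instance, every prompt-dependent mixture $q$ of the models has $\max_i(\pi^{\rm E}[r_i]-q[r_i])/H\ge(1-p)/2$.*

*(b) For every black-box learner with lookahead $M$, some instance and some $r_i$ give expected per-token error at least*
$$
\tfrac12\big(1-(M+1)p-n/|\mathcal X|\big).
$$

*Moreover, on a second family:*

*(c) For every $\kappa\in(0,1]$ and every learner, there is an instance with a $1$-recoverable model $\pi$ and $D_{\rm KL}(\pi^{\rm E}\|\pi)\le\kappa H$ on which the expected per-token error is at least $\frac12(\sqrt\kappa-n/|\mathcal X|)$.*

Take $p=1/2$ and many prompts. Then SFT and every black-box method without lookahead have per-token error about $1/4$ or more. By Theorem 4.1, CRFT with lists of length $2n^2$ has per-token error $\tilde O(1/n)$ on both tasks. For general $p$, lookahead of order $1/p$ is necessary and $\lceil n^2/p\rceil$ is sufficient. Part (c) shows that the term $\sqrt\kappa$ in Corollary 3.1(a) has the optimal order.

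Part (a) also applies to SPIN and IRFT when they return a model in $\Pi$. The gain requires both generating responses and leaving the class.

## 6 Conclusions and Limitations

Reward learning from demonstrations can produce one policy that, up to the usual statistical error, is as close to every model as the demonstrator is. This gives a precise sense in which it controls distribution shift and low-quality data where SFT cannot.

The result concerns a new algorithm and does not establish the same property for IRFT as implemented. It helps on a task only if some model both fits the demonstrator and is reliable on that task. The output lies outside the class, the algorithm is not efficient for large networks, and we report no experiments. Finding structured classes for which the policy step is cheap remains open.

## References

- Aamand, Aliakbarpour, Chen, Silwal, Stevens, Zou (2026). A good way to find good hypotheses. arXiv:2612.03066.
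- Baraud, Birgé (2018). Rho-estimators revisited: general theory and applications. *Annals of Statistics*.
- Blackwell (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*.
- Blumer, Ehrenfeucht, Haussler, Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *JACM*.
- Bousquet, Kane, Moran (2019). The optimal approximation factor in density estimation. *COLT*.
- Bousquet, Braverman, Efremenko, Kol, Moran (2021). Statistically near-optimal hypothesis selection. *FOCS*.
- Brantley, Sun, Henaff (2020). Disagreement-regularized imitation learning. *ICLR*.
- Cesa-Bianchi, Mansour, Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.
- Chen, Deng, Yuan, Ji, Gu (2024). Self-play fine-tuning converts weak language models to strong language models. *ICML*.
- Csiszár, Matúš (2003). Information projections revisited. *IEEE Transactions on Information Theory*.
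- Espinosa-Dice, Choudhury, Sun, Swamy (2025). Efficient imitation under misspecification. *ICLR*.
- Foster, Block, Misra (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*.
- Gaillard, Stoltz, van Erven (2014). A second-order bound with excess losses. *COLT*.
- Kalai, Kalai, Zamir (2025). Consensus sampling for safer generative AI. arXiv:2511.09493.
- Kale, Shaeiri, Talwar (2026). Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003.
- J. Li, Zeng, Wai, C. Li, Garcia, Hong (2024). Getting more juice out of the SFT data. *NeurIPS*. arXiv:2405.17888.
- S. Li, X. Zhang, Bansal, W. Zhang (2026). Your self-play algorithm is secretly an adversarial imitator. arXiv:2602.01357.
- Ma, Collins (2018). Noise contrastive estimation and negative sampling for conditional models. *EMNLP*.
- Rohatgi, Block, Huang, Krishnamurthy, Foster (2025). Computational-statistical tradeoffs at the next-token prediction barrier. *COLT*.
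- Ross, Gordon, Bagnell (2011). A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*.
- Schlaginhaufen, Kamgarpour (2026). Fast rates for inverse reinforcement learning. arXiv:2605.14599.
- Vyas, Kakade, Barak (2023). On provable copyright protection for generative models. *ICML*.
- Zhang, Gai, Kim, Liu, Risteski (2026). When does online imitation learning help in LLM post-training? arXiv:2606.30445.
- Zou (2026). Hypothesis selection via weighted medians. arXiv:2610.20375.

# Appendix

## A Related works

S. Li et al. (2026) analyze self-play as adversarial imitation under realizability. Schlaginhaufen and Kamgarpour (2026) obtain fast excess-KL rates for inverse RL with linear rewards, and Espinosa-Dice et al. (2025) treat misspecified policies with a given reward class.

Rohatgi et al. (2025) use the $\rho$-estimator of Baraud and Birgé (2018) to obtain a constant approximation factor in Hellinger distance. That estimator returns a member of the class, so Theorem 5.1(a) applies to it. Zhang et al. (2026) show that distance-based bounds can be very loose for language models. DAgger (Ross et al., 2011) avoids compounding errors by querying the expert. Brantley et al. (2020) avoid such queries by penalizing ensemble disagreement, with a guarantee that depends on a problem-specific coefficient.

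Vyas et al. (2023) and Kalai et al. (2025) combine models pointwise so as to inherit the safety of unknown members. Their methods need overlap among the models. In our setting the demonstrations determine which models to agree with, and how closely.

Our weight update is the Prod rule (Cesa-Bianchi et al., 2007) with several step sizes (Gaillard et al., 2014). Placing a demonstration among generated candidates is familiar from ranking noise-contrastive estimation (Ma and Collins, 2018).

## B Proofs

### B.1 Proof of Lemma 3.1

Up to a term common to all coordinates, the stochastic gradient is $g_\pi=\log\pi(y|x)-\log\pi(\tilde y|x)\in[-\ell H,\ell H]$. The normalizer of $\pi_w$ depends only on $x$, so
$$
\mathbb E\big[g_\pi-\langle w,g\rangle\mid w\big]=\pi^{\rm E}\Big[\log\frac\pi{\pi_w}\Big]-\pi_w\Big[\log\frac\pi{\pi_w}\Big]=D_{\rm KL}(\pi^{\rm E}\|\pi_w)-D_{\rm KL}(\pi^{\rm E}\|\pi)+D_{\rm KL}(\pi_w\|\pi).
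$$
The standard regret bound for exponential weights gives $\sum_t(g_{t,\pi}-\langle w_t,g_t\rangle)\le\ell H\sqrt{2n\log|\Pi|}$. Take expectations, divide by $n$, and use the convexity of KL in each argument. ∎

### B.2 Proof of Theorem 3.1

We prove part (i) in a form that also covers the variants. Let $\mathbb E_t$ denote expectation given the first $t-1$ steps.

**Lemma B.1.** *Suppose that each step uses a policy $q_t$ determined by the past, produces $A_j,\tilde A_j\in[0,1]$, and updates the weights as in Algorithm 1. Let $\xi\ge0$. Suppose there are tests $a_j$, determined by the past, such that:*

- *(C1) $\mathbb E_tA_j=\pi^{\rm E}[a_j]$;*
- *(C2) $q_t[c]\le\mathbb E_t\tilde A_j+\gamma_j(\pi_j[c]-\pi_j[a_j])$ for every test $c$;*
- *(C3) $\mathbb E_t\sum_jw_j(\tilde A_j-A_j)\le\xi\sum_jw_j$;*
- *(C4) $\pi_j[a_j]=0$ whenever $\gamma_j$ is the largest threshold.*

*Then with probability at least $1-\delta$, inequality (6) holds for all $\pi$ and $c$, with $\varepsilon=\frac2n\log\frac{2J}\delta+\frac\xi4$.*

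**Proof.** *Step 1: every contrast is small.* Write $g_{t,j}=\tilde A_j-A_j$ at step $t$, and let $S_t$ be the sum of all weights $W_{j,\eta}$ after that step. Then $S_t=S_{t-1}+\sum_jw_jg_{t,j}$ and $\sum_jw_j\le S_{t-1}/4$. By (C3), $\mathbb ES_n\le Je^{n\xi/4}$. Hence, with probability at least $1-\delta/2$, every final weight is at most $(2J/\delta)e^{n\xi/4}$.

Since $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/4$, the process
$$
\prod_{\tau\le t}\frac{\exp\big(\eta\,\mathbb E_\tau g_{\tau,j}-2\eta^2\,\mathbb E_\tau g_{\tau,j}^2\big)}{1+\eta g_{\tau,j}}
$$
is a nonnegative supermartingale. With probability at least $1-\delta/2$, all $J$ of these processes end at or below $2J/\delta$. The product of the denominators is the final weight. On both events, therefore,
$$
\frac1n\sum_t\big(\eta\,\mathbb E_tg_{t,j}-2\eta^2\,\mathbb E_tg_{t,j}^2\big)\le\varepsilon\qquad\text{for all }(j,\eta). \tag{7}
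$$

*Step 2: choosing the step size.* Fix $j$. Let $\tilde v$ and $v$ be the averages over $t$ of $\mathbb E_t\tilde A_j$ and $\mathbb E_tA_j$, and put $m=\min\{v,1-v\}$. We claim that
$$
\tilde v\le\Psi(v):=\min\Big\{1,\ v+10\sqrt{\varepsilon\min\{v,1-v\}}+16\varepsilon\Big\}. \tag{8}
$$
We may assume $\tilde v\ge v$. We have $g_{t,j}^2\le\min\{A_j+\tilde A_j,\ 2-A_j-\tilde A_j\}$, so the average of $\mathbb E_tg_{t,j}^2$ is at most $2m+\tilde v-v$. Since $\eta\le1/4$, inequality (7) gives
$$
\tilde v-v\le8\eta m+2\varepsilon/\eta.
$$
If $m\le4\varepsilon$, the choice $\eta=1/4$ bounds this by $16\varepsilon$. Otherwise $\eta^*=\frac12\sqrt{\varepsilon/m}$ lies in $[n^{-1/2},1/4)$, because $n\varepsilon\ge2$. The grid then contains some $\eta\in(\eta^*/2,\eta^*]$, which gives the bound $10\sqrt{\varepsilon m}$. This proves (8).

The function $\Psi$ is concave on $[0,1]$ and is maximal at 1, so it is nondecreasing.

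*Step 3: from thresholds to all tests.* Fix $\pi$. The function $F=\Psi\circ B_\pi$ is concave and nondecreasing. For $j=(\pi,\gamma_k)$, let $\bar a_k$ be the average over $t$ of the tests $a_j$. Put $s_k=\pi[\bar a_k]$, and let $\tilde v_k,v_k$ be as in Step 2.

By (C1), $v_k=\pi^{\rm E}[\bar a_k]\le B_\pi(s_k)$, and so $\tilde v_k\le F(s_k)$. Averaging (C2) gives
$$
\hat\pi[c]\le F(s_k)+\gamma_k(\pi[c]-s_k)\qquad\text{for all }k\text{ and }c. \tag{9}
$$
Taking $c=0$ shows that $\gamma_ks_k\le1$.

Now fix $c$ and put $s=\pi[c]$. Let $k$ be the smallest index with $s_k\le s$, which exists by (C4). If $k=0$, then (9) gives $\hat\pi[c]\le F(s)+1/n$.

Otherwise, write $s=\theta s_k+(1-\theta)s_{k-1}$ with $\theta\in[0,1]$. Combine (9) at $k$ and $k-1$ with these weights. Concavity gives
$$
\hat\pi[c]\le F(s)+\theta(1-\theta)(s_{k-1}-s_k)(\gamma_k-\gamma_{k-1})\le F(s)+\frac{\gamma_{k-1}s_{k-1}}n\le F(s)+\frac1n.
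$$
Since $1/n\le\varepsilon$, this proves (6). ∎

For Algorithm 1, (C1) is immediate and (C2) follows from (S1). Property (S2) gives (C3) with $\xi=0$. Condition (C4) follows from (S1) and $\gamma_{\bar k}p_{\min}\ge2$. This proves part (i).

Part (ii) is trivial if $\varepsilon>1$. Otherwise it follows from the next lemma and $\varepsilon\ge1/n$.

**Lemma B.2.** *Let $0<\varepsilon\le1$, and suppose that (6) holds for a model $\pi$ and all tests. Then some channel $\mathsf K$ preserving $\pi$ satisfies $\mathrm{Hel}^2(\hat\pi,\mathsf K\pi^{\rm E})\le88\,\varepsilon\log(e/\varepsilon)$.*

**Proof.** The set $\mathcal G=\{\mathsf K\pi^{\rm E}:\mathsf K\pi=\pi\}$ is compact and convex. Optimizing at each point of $\mathcal Z$ gives
$$
\mathrm{Hel}^2(\hat\pi,\nu)=\sup_{\phi:\mathcal Z\to(0,\infty)}G(\nu,\phi),\qquad G(\nu,\phi)=\hat\pi[1-1/\phi]-\nu[\phi-1].
$$
The function $G$ is affine in $\nu$ and concave in $\phi$. By Sion's minimax theorem, it suffices to find, for each $\phi$, some $\nu\in\mathcal G$ with $G(\nu,\phi)\le88\,\varepsilon\log(e/\varepsilon)$.

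*The channel.* Partition $[0,1)$ twice into intervals of lengths $\pi(z)$. List the intervals $I_z$ in decreasing order of $\pi^{\rm E}(z)/\pi(z)$, and the intervals $I'_z$ in decreasing order of $\phi(z)$.

From a point $z$ with $\pi(z)>0$, the channel draws $U$ uniformly in $I_z$ and outputs the $z'$ with $U\in I'_{z'}$. From a point with $\pi(z)=0$, it outputs a maximizer of $\phi$. This channel preserves $\pi$. Let $\nu$ be its output law on input $\pi^{\rm E}$.

By the Neyman–Pearson lemma, every nonempty set $S=\{\phi>t\}$ has $\nu(S)=B_\pi(\pi(S))$. Put $h(t)=\hat\pi(\phi>t)$ and $b(t)=\nu(\phi>t)$. Then for all $t$, including those for which the set is empty,
$$
h\le b+10\sqrt{\varepsilon\min\{b,1-b\}}+17\varepsilon.
$$

*The bound.* Integrating over level sets gives
$$
G(\nu,\phi)=\int_1^\infty\frac{h-t^2b}{t^2}\,dt+\int_0^1\Big(1-b-\frac{1-h}{t^2}\Big)dt.
$$
For $t=1+\theta$,
$$
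h-t^2b\le17\varepsilon+10\sqrt{\varepsilon b}-2\theta b\le17\varepsilon+\min\{10\sqrt\varepsilon,\ 12.5\,\varepsilon/\theta\}.
$$
Splitting at $\theta=\sqrt\varepsilon$ and $\theta=1$ bounds the first integral by $34\varepsilon+7\varepsilon\log(1/\varepsilon)$.

For $t=1-\theta$, use $t^{-2}\ge1+\theta$ and $1-h\ge0$. The second integrand is at most
$$
34\varepsilon+20\sqrt{\varepsilon(1-b)}-\theta(1-b)\le34\varepsilon+\min\{20\sqrt\varepsilon,\ 100\,\varepsilon/\theta\}.
$$
The second integral is thus at most $54\varepsilon+50\varepsilon\log(1/\varepsilon)$. Adding the two bounds completes the proof. ∎

### B.3 Proof of Corollary 3.1

(a) Put $g=r-\mathbb E_\pi[r\mid x]$, so that $|g|\le H$. The policies $\hat\pi$ and $\pi^\star$ have the same prompt distribution, so $\hat\pi[r]-\pi^\star[r]=\hat\pi[g]-\pi^\star[g]$.

Under $\pi$, the function $g$ is a sum of $H$ martingale differences, each of conditional range at most $u$. Hoeffding's lemma gives $\pi[e^{\lambda g}]\le e^{\lambda^2\sigma^2/2}$ with $\sigma^2=Hu^2/4$. We may assume $u>0$, since the case $u=0$ follows by taking a limit. Averaging over a centered Gaussian $\lambda$ of variance $1/(2\sigma^2)$ gives $\pi[e^{g^2/(4\sigma^2)}]\le\sqrt2$.

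We apply the inequality $\nu[f]\le D_{\rm KL}(\nu\|\pi)+\log\pi[e^f]$ to both bounds. Every distribution $\nu$ on $\mathcal Z$ with $D_{\rm KL}(\nu\|\pi)\le\kappa H$ then satisfies
$$
|\nu[g]|\le uH\sqrt{\kappa/2},\qquad\nu[g^2]\le u^2H^2(\kappa+1/H).
$$
This applies to $\pi^\star$, and by data processing to $\mathsf K_\pi\pi^\star$. The distribution $\mu=\mathsf K_\pi\pi^{\rm E}$ is within total variation $\alpha$ of the latter. Hence
$$
|\mu[g]|\le uH\sqrt{\kappa/2}+2H\alpha,\qquad\mu[g^2]\le u^2H^2(\kappa+1/H)+H^2\alpha.
$$
Finally, $\hat\pi-\mu=(\sqrt{\hat\pi}-\sqrt\mu)^2+2\sqrt\mu(\sqrt{\hat\pi}-\sqrt\mu)$. By Cauchy–Schwarz,
$$
|\hat\pi[g]-\mu[g]|\le H\Delta+2\sqrt{\Delta\,\mu[g^2]}\le2H\Delta+H\alpha+2uH\sqrt{(\kappa+1/H)\Delta}.
$$
Adding the bounds on $|\hat\pi[g]-\mu[g]|$, $|\mu[g]|$ and $|\pi^\star[g]|$ proves (a).

(b) We have $B_\pi(s)\le Cs+\alpha$. The right side of (6) is at most $2b+42\varepsilon$.

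(c) By the triangle inequality and (3), $d(\hat\pi,\pi^{\rm E})\le d(\hat\pi,\mathsf K_\pi\pi^{\rm E})+2d(\pi,\pi^{\rm E})$. Now use $\mathrm{TV}\le\mathrm{Hel}$. ∎

### B.4 Constrained policy steps and proof of Theorem 3.2

Let $\mathcal Q$ be a compact convex set of policies that contains $\pi^{\rm E}$. Replace (5) by a saddle point of
$$
\min_{q\in\mathcal Q}\ \max_{\text{tests }a_j}\ \sum_jw_j\big(q[a_j]-\gamma_j\pi_j[a_j]\big).
$$
Condition (C1) still holds, and optimality of each $a_j$ gives (C2) and (C4). Optimality of $q$ against the feasible point $\pi^{\rm E}$ gives (C3) with $\xi=0$. So Theorem 3.1 holds, and in addition $\hat\pi\in\mathcal Q$.

The same argument proves the multi-turn statement of Section 4. Take $\mathcal Z$ to be the set of trajectories, $\mathcal Q$ the polytope of achievable trajectory distributions, and $p_{\min}$ the smallest positive trajectory probability under a model.

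*A cover from the first $n$ demonstrations.* Let $\varphi_\pi(x,y)=\lfloor n\log\pi(y|x)\rfloor$ and $R=\lceil n\log(1/p_{\min})\rceil+1$. The value of $\varphi_\pi$ at a point is determined by $R$ threshold comparisons. By Sauer's lemma, these functions have at most $(mR+1)^d$ restrictions to any $m$ points. Choose one model for each restriction to the first $n$ demonstrations. This gives a class $\Pi'$ with $|\Pi'|\le(nR+1)^d$.

The sets $S_{\pi,\pi'}=\{\varphi_\pi\ne\varphi_{\pi'}\}$, for $\pi,\pi'\in\Pi$, have at most $N=(2nR+1)^{2d}$ traces on $2n$ points. We use the double-sampling bound of Blumer et al. (1989). For $n\varepsilon_0\ge8$, it bounds by $2N2^{-n\varepsilon_0/2}$ the probability that some set of mass greater than $\varepsilon_0$ contains none of $n$ independent sample points. Choose $\varepsilon_0=O((d\log(nR)+\log(1/\delta))/n)$ so that this is at most $\delta/2$.

Let $\mathcal Q$ consist of the policies that give mass at most $\varepsilon_0$ to every set $S_{\pi,\pi'}$ missed by the first sample. With probability at least $1-\delta/2$, it contains $\pi^{\rm E}$. Run the constrained algorithm on $\Pi'$ with the remaining demonstrations, and let $\varepsilon_1$ be its error parameter for failure probability $\delta/2$.

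*Transfer to $\Pi$.* Let $\pi$ have representative $\pi'$, and put $S=S_{\pi,\pi'}$. Both $\hat\pi(S)$ and $\pi^{\rm E}(S)$ are at most $\varepsilon_0$. Outside $S$, the two models agree within a factor $e^{1/n}$.

Restricting tests to $S^c$ gives $B_{\pi'}(s)\le\varepsilon_0+B_\pi(e^{1/n}s)$. For a test $c$, put $c'=c\mathbf 1_{S^c}$ and $b=B_\pi(\pi[c])$. By concavity of $B_\pi$,
$$
\hat\pi[c]\le\hat\pi[c']+\varepsilon_0,\qquad B_{\pi'}(\pi'[c'])\le\varepsilon_0+e^{2/n}b\le b+\varepsilon_0+4/n.
$$
The proof of Lemma B.1 gives $\hat\pi[c']\le\Psi(B_{\pi'}(\pi'[c']))+\varepsilon_1$, where $\Psi$ has parameter $\varepsilon_1$. Increasing the argument of $\Psi$ by $\tau$ increases its value by at most $\tau+10\sqrt{\varepsilon_1\tau}$. Hence (6) holds for $\pi$ with $\varepsilon=O(\varepsilon_0+\varepsilon_1)$. Lemma B.2 and Appendix B.3 give the remaining claims. ∎

### B.5 Proof of Theorem 4.1

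We verify the conditions of Lemma B.1. Put $a_j(x,y)=\mathbb E_t[A_j\mid x_t=x,\ y_t=y]$ on the support of $\pi_{\rm ref}$, and $a_j=0$ elsewhere. Here the expectation is over the second list and the position $I'$. Then (C1) holds.

Importance weighting gives
$$
\mathbb E_t\sum_i\pi_j^{\mathbf y}(i)\,a_j^{\mathbf y}(i)=\pi_j[a_j],\qquad\mathbb E_t\sum_i\pi_j^{\mathbf y}(i)\,c(x_t,y^i)\le\pi_j[c].
$$
By (S1) on each list,
$$
\sum_i\big(q^{\mathbf y}(i)-\gamma_j\pi_j^{\mathbf y}(i)\big)c(x_t,y^i)\le\sum_i\big(q^{\mathbf y}(i)-\gamma_j\pi_j^{\mathbf y}(i)\big)a_j^{\mathbf y}(i).
$$
Taking expectations gives (C2). Every positive value of $\pi_j^{\mathbf y}(i)$ is at least $p_{\min}/M$, which gives (C4).

For (C3), let $\lambda(\mathbf y)=\min_i\sum_jw_ja_j^{\mathbf y}(i)\in[0,\sum_jw_j]$. By (S2), $\sum_jw_j\tilde A_j=\lambda(\mathbf y)$, while $\sum_jw_jA_j\ge\lambda(\mathbf y')$. Given the prompt, the density of $\mathbf y'$ with respect to the law of $\mathbf y$ is
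$$
\frac1M\sum_i\frac{\pi^{\rm E}(y^i|x)}{\pi_{\rm ref}(y^i|x)}.
$$
It has mean 1 and variance at most $C/M$. The two laws are therefore within total variation $\frac12\sqrt{C/M}$, and (C3) holds with this value of $\xi$. Apply Lemmas B.1 and B.2 and Appendix B.3. ∎

### B.6 Proof of Theorem 5.1

Use binary tokens. An instance is given by sets $G_x\subset\{0,1\}^{H/2}$ of density $p$, one for each prompt. Both models generate the first half of the response uniformly. In the second half:

- $\pi_0$ always writes zeros.
- $\pi_1$ writes zeros if the first half is in $G_x$, and ones otherwise.

The demonstrator draws the first half uniformly from $G_x$ and then writes zeros. Let $r_i$ be twice the number of second-half tokens that agree with the continuation of $\pi_i$. Then $r_i=H$ almost surely under both $\pi_i$ and $\pi^{\rm E}$. The stated coverage, divergence and recoverability follow.

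Say that a response *misses* if its first half is outside $G_x$. On a miss, $r_0+r_1=H$. Every policy $q$ therefore satisfies
$$
\frac12\sum_{i=0,1}\frac{\pi^{\rm E}[r_i]-q[r_i]}H\ge\frac12\,q(\text{miss}). \tag{10}
$$

(a) Every mixture of the models misses with probability $1-p$. Apply (10).

(b) Draw the sets $G_x$ independently and uniformly. The test prompt $x$ is a demonstration prompt with probability at most $n/|\mathcal X|$. Suppose that it is not, and condition on $x$, the demonstrations, the other sets and the learner's randomness. A query with $x$ reveals at most whether one first half belongs to $G_x$.

Consider the run in which all such answers are negative, and list in order the distinct first halves that it queries or returns. This list is independent of $G_x$. The real run agrees with it until it first touches $G_x$, and touches at most $M+1$ first halves in total.

So the learner avoids a miss only if one of the first $M+1$ listed strings is in $G_x$. This has probability at most $(M+1)p$. Averaging (10) gives an instance and an index $i$ with the claimed error.

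(c) Let $\Pi$ consist of the uniform model, and draw independent uniform strings $z_x\in\{0,1\}^H$. The demonstrator copies each bit of $z_x$ independently with probability $(1+\sqrt\kappa)/2$ and flips it otherwise. Its per-token KL divergence from the model is at most the per-token $\chi^2$-divergence, which is $\kappa$.

Let $r$ count agreements with $z_x$. The model is $1$-recoverable, and the demonstrator earns $H(1+\sqrt\kappa)/2$. On an unseen prompt, any learner earns $H/2$ in expectation over $z_x$. Its overall expected reward is thus at most $H(1+n/|\mathcal X|)/2$, and some choice of the strings gives the claimed error. ∎
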